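\documentclass[a4paper]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}
\usepackage{hyperref}

\def\eps{\varepsilon}
\def\SetN{\mathbb{N}}
\def\E{\mathbb{E}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Oscillating Martingales from One Greedy Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of the theorem of Leike and Hutter that
a nonnegative martingale can oscillate forever, with high probability,
at any prescribed decreasing amplitudes of small sum.
The martingale is defined by one greedy rule for dividing a mass
among the extensions of a string,
and its analysis uses no theorem about martingales.
The proof applies to every measure without atoms,
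and we show that this class cannot be enlarged.
We also recover the sharpness of Dubins' Inequality and
the failure of minimum description length to settle on a model.
\end{abstract}

\section{Introduction}

A nonnegative martingale describes the capital of a gambler
who bets at fair odds and never borrows.
Such a gambler cannot move back and forth between two fixed levels forever:
Doob~\cite{Doo53} bounds the expected number of these \emph{upcrossings},
and Dubins~\cite{Dub62} bounds the probability of making many of them.
Neither result excludes endless oscillation
between levels that approach each other.

This possibility matters for the Minimum Description Length (MDL) principle,
because an oscillating likelihood ratio can make the selected model
change infinitely often.
Examples for particular measures appear in
\cite[Sec.\ 6]{PH04}, \cite{PH05}, and \cite{Hut09}.
The general theorem is due to Leike and Hutter~\cite[Thm.\ 6]{LH14}.
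Let $0<\delta<1/2$, and let $f$ be a decreasing sequence of amplitudes
with sum at most $\delta/2$.
For any measure with \emph{perpetual entropy},
they obtain a nonnegative martingale of mean $1$ that,
with probability at least $1-\delta$,
upcrosses $[1-f(m),1+f(m)]$ at least $m$ times for all $m$ simultaneously.

Their proof is the only one we know of in this generality.
It reduces to a binary alphabet,
defines the process by three different update formulas,
and verifies eleven claims.
The hardest step is to exclude that the process stalls short of its goal.
This takes the Martingale Convergence Theorem and
a lower bound on the step size for each formula.
The Optional Stopping Theorem then gives the probability of an upcrossing.

In Section~\ref{sec:main} we use a rule under which
all symbols but at most one lead at once to the goal or to ruin.
An attempt to reach the goal can then stall
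\emph{only along a single infinite string}, which has probability zero.
The probability of success follows from conservation of mass.
No reduction of the alphabet, step size estimate, convergence theorem,
or optional stopping is needed.
Sections~\ref{sec:upper} and~\ref{sec:mdl} contain complements
on which the proof does not depend.

We keep the plan of \cite{LH14}:
descend to $1-f(m)$ almost surely, then risk ruin to climb to $1+f(m)$.
The rule also has precedents.
On the way down, for two symbols,
it is case (i) of the construction in \cite{LH14},
up to the order of the symbols.
On the way up, for a fair coin,
it is the \emph{bold play} of Dubins and Savage~\cite{DS65}.
For a general source, the way up amounts to simulating a biased coin with
the \emph{interval algorithm} of Han and Hoshi~\cite{HH97},
which likewise leaves at most one input of each length undecided.
Our contribution is to combine both directions in one rule
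and to base the whole proof on this property.

\section{Strings, Masses, and Martingales}
\label{sec:prelim}

Let $\Sigma$ be a finite alphabet, ordered arbitrarily, and
let $P$ be a probability measure on the set $\Sigma^\omega$ of infinite strings.
We write $v_{1:t}$ for the first $t$ symbols of $v$.
For $u\in\Sigma^*$, the \emph{cylinder set} $\Gamma_u$ consists of
the infinite strings that begin with $u$, and $P(u):=P(\Gamma_u)$.
Martingales refer to the filtration generated by the successive symbols.

We only consider finite strings $u$ with $P(u)>0$.
The \emph{children} of $u$ are the strings $ua$
with $a\in\Sigma$ and $P(ua)>0$; their probabilities add up to $P(u)$.
Suppose that we give the empty string \emph{mass} $1$
and let every string $u$ divide its mass $Q(u)\geq0$ among its children.
Call
\[
X(u):=Q(u)/P(u)
\]
the \emph{value} of $u$.
Then $X_t(v):=X(v_{1:t})$, set to $0$ on null cylinders,
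is a nonnegative martingale with $\E[X_t]=X_0=1$, because
\begin{equation}\label{eq:martingale}
\sum_{z\text{ child of }u}\frac{P(z)}{P(u)}\,X(z)
=\frac{1}{P(u)}\sum_{z\text{ child of }u}Q(z)
=X(u).
\end{equation}

\section{Counting Upcrossings}

For $a\leq b$, the number of upcrossings $U(a,b)$ is
the supremum of all $k$ for which there are times
\[
0<s_1<t_1<\dots<s_k<t_k
\quad\text{with}\quad
X_{s_i}\leq a\text{ and }X_{t_i}\geq b\text{ for all }i\leq k.
\]
Choosing each time as early as possible gives
the equivalent definition by stopping times used in \cite{LH14}.

\section{The Oscillating Martingale}
\label{sec:main}

Leike and Hutter make the following assumption.

\begin{definition}[Perpetual Entropy~\cite{LH14}]
\label{def:entropy}
The measure $P$ has \emph{perpetual entropy} iff
the following holds for some $\eps>0$.
Whenever $P(u)>0$ and $v\in\Sigma^\omega$,
some $t\in\SetN$ and $a\in\Sigma$ satisfy
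$\eps<P(uv_{1:t}a)/P(uv_{1:t})<1-\eps$.
\end{definition}

We need only that $P$ is \emph{atomless},
i.e., $P(\{w\})=\lim_t P(w_{1:t})=0$ for all $w\in\Sigma^\omega$.

\begin{lemma}[No atoms]
\label{lem:atomless}
A measure with perpetual entropy is atomless.
\end{lemma}
\begin{proof}
Suppose $P(\{w\})>0$ and let $\eps>0$.
The ratio $P(w_{1:t+1})/P(w_{1:t})$ tends to $1$,
so it exceeds $1-\eps$ from some time $s$ on.
At those times every symbol other than $w_{t+1}$
has conditional probability below $\eps$.
Hence Definition~\ref{def:entropy} fails for $u=w_{1:s}$ and $uv=w$.
\end{proof}

The next theorem therefore contains \cite[Thm.\ 6]{LH14}.

\begin{theorem}[Indefinite oscillation]
\label{thm:main}
Let $P$ be atomless and let $f:\SetN\to[0,1)$ be nonincreasing.
Some nonnegative $P$-martingale $(X_t)_{t\in\SetN}$ with $\E[X_t]=1$ satisfies
\[
P\big[\forall m.\;U(1-f(m),1+f(m))\geq m\big]
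\;\geq\;\prod_{i=1}^\infty\frac{1-f(i)}{1+f(i)}
\;\geq\;1-2\sum_{i=1}^\infty f(i).
\]
In particular, this probability is at least $1-\delta$
if $\sum_{i=1}^\infty f(i)\leq\delta/2$.
\end{theorem}
\begin{proof}
The process starts at $c_0:=1$, and in stage $n\geq1$ it aims for
the level $c_n>0$, where
\[
c_{2m-1}:=1-f(m)\qquad\text{and}\qquad c_{2m}:=1+f(m).
\]
The empty string has mass $1$ and is in stage $1$.
A string $u$ in stage $n$ divides its mass as follows.
\begin{quote}
\textbf{Rule.}
Serve the children $z$ of $u$ in alphabetical order,
giving each the mass $c_nP(z)$, or what remains if that is less.
Any surplus goes to the last child.
\end{quote}
A child of value exactly $c_n$ \emph{completes} stage $n$
and is put in stage $n+1$.
The other children stay in stage $n$.
By convention, the empty string completes stage $0$.
By \eqref{eq:martingale}, this defines a nonnegative martingale of mean $1$.

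Picture the children as glasses of cross-section $P(z)$,
filled one after another to height $c_n$.
Filling all of them takes the mass $c_nP(u)$. Thus:
\begin{enumerate}[(i)]
\item If $X(u)\geq c_n$, then all children have value at least $c_n$,
and all but the last have value exactly $c_n$.
\item If $X(u)\leq c_n$, then all children have value at most $c_n$,
and all but at most one have value $c_n$ or $0$.
\end{enumerate}
Let $A_n$ be the event that some prefix completes stage $n$.
It is the disjoint union of the cylinders of the strings that do so, and
$\Sigma^\omega=A_0\supseteq A_1\supseteq\cdots$.

\medskip
\emph{Claim: $P(A_n)=\min\{1,c_{n-1}/c_n\}\,P(A_{n-1})$ for all $n\geq1$.}
Fix a string $u$ that completes stage $n-1$, so that $X(u)=c_{n-1}$.
Call an extension of $u$, including $u$ itself, \emph{undecided}
if it is in stage $n$ and has positive mass.
Every undecided string other than $u$ has an undecided parent,
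and by (i) and (ii) no string has two undecided children.
So all undecided strings are prefixes of one infinite string $w$.
Let $r_t$ be the probability of the undecided string of length $t$,
or $0$ if there is none.
Since $P$ is atomless, $r_t\leq P(w_{1:t})\to0$.

For $t\geq|u|$, follow every branch from $u$ until it
completes stage $n$ or reaches length $t$.
The endpoints have total probability $P(u)$ and total mass $c_{n-1}P(u)$.
Each endpoint completes stage $n$, is undecided, or has mass $0$.
Let $h_t$ be the total probability of those that complete stage $n$,
so that $h_t\to P(A_n\cap\Gamma_u)$.
If $c_{n-1}\geq c_n$, then by (i) no endpoint has mass $0$,
and adding probabilities gives
\[
h_t+r_t=P(u).
\]
If $c_{n-1}\leq c_n$, then by (ii) no endpoint has value above $c_n$,
and adding masses gives
\[
c_nh_t\leq c_{n-1}P(u)\leq c_n(h_t+r_t).
\]
In both cases $h_t\to\min\{1,c_{n-1}/c_n\}\,P(u)$.
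Summing over $u$ proves the claim.

\medskip
Odd stages contribute the factor $1$, because $c_{2m-2}\geq1\geq c_{2m-1}$.
Hence
\begin{equation}\label{eq:product}
P(A_{2m})
=\prod_{i=1}^m\frac{1-f(i)}{1+f(i)}
\geq1-\sum_{i=1}^m\frac{2f(i)}{1+f(i)}
\geq1-2\sum_{i=1}^m f(i).
\end{equation}
On $A_{2m}$ the process takes the values $c_1,\dots,c_{2m}$
at strictly increasing positive times.
As $f(i)\geq f(m)$ for $i\leq m$, this gives $U(1-f(m),1+f(m))\geq m$.
The event in the theorem thus contains $\bigcap_m A_{2m}$,
and we let $m\to\infty$ in \eqref{eq:product}.
\end{proof}

The hypothesis of Theorem~\ref{thm:main} is strictly weaker than
perpetual entropy.
Take independent bits, where bit $t$ equals $1$ with probability $1/(t+1)$.
This measure violates Definition~\ref{def:entropy},
but it is atomless because
no string of length $t$ has probability above $1/(t+1)$.

\section{Upper Bounds}
\label{sec:upper}

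In this section we show that the absence of atoms is necessary,
and we compare the construction with Dubins' Inequality.

\begin{theorem}[Atoms obstruct oscillation]
\label{thm:atoms}
Let $w\in\Sigma^\omega$ and $0<\delta<P(\{w\})$.
There is a nonincreasing $f:\SetN\to[0,1)$ with
$\sum_{i=1}^\infty f(i)=\delta/2$ such that
every nonnegative $P$-martingale satisfies
\[
P\big[\forall m.\;U(1-f(m),1+f(m))\geq m\big]<1-\delta.
\]
\end{theorem}
\begin{proof}
Choose $k\geq1$ with $P(w_{1:k})<(1+\delta/4)P(\{w\})$,
and put $\eps:=\delta/(4k)$.
Let $f(m):=\eps$ for $m\leq2k$ and $f(m):=0$ otherwise.
It suffices to show that $U(1-\eps,1+\eps)(w)<2k$.

For a nonnegative martingale, $X_t(w)P(w_{1:t})$ is nonincreasing in $t$.
An upcrossing between times $s$ and $t$ therefore forces
$P(w_{1:s})\geq(1+\eps)P(w_{1:t})$.
If there were $2k$ upcrossings,
the last $k$ of them would begin after time $k$, and so
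\[
P(w_{1:k})\geq(1+\eps)^kP(\{w\})\geq(1+\delta/4)P(\{w\}).
\]
This contradicts the choice of $k$.
\end{proof}

Dubins' Inequality~\cite[Thm.\ 13.1]{Dub62} gives
$P[U(a,b)\geq k]\leq(a/b)^k$
for every nonnegative martingale and all $0<a<b$.
It is shown in \cite[App.\ A.3]{LH14} that
equality can be attained under perpetual entropy.
Here equality can be read off from \eqref{eq:product}.

\begin{corollary}[Equality in Dubins' Inequality]
Let $P$ be atomless and $0<\eps<1$.
Some nonnegative $P$-martingale of mean $1$ satisfies
\[
P[U(1-\eps,1+\eps)\geq k]=\Big(\frac{1-\eps}{1+\eps}\Big)^k
\quad\text{for all }k\in\SetN.
\]
\end{corollary}
\begin{proof}
Use the construction of Theorem~\ref{thm:main} with the constant $f=\eps$.
The event contains $A_{2k}$, so \eqref{eq:product} gives the lower bound.
Dubins' Inequality gives the upper bound.
\end{proof}

\section{Application to MDL}
\label{sec:mdl}

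Given data $u$ and two models of equal code length,
MDL selects the model that assigns the higher probability to $u$.
The argument of \cite[Sec.\ 6]{LH14} now applies to all atomless measures.

\begin{corollary}[MDL need not settle]
Let $P$ be atomless and $0<\delta<1$.
There is a probability measure $Q$ such that,
with $P$-probability at least $1-\delta$,
MDL on the class $\{P,Q\}$ with equal code lengths
changes its selection infinitely often.
\end{corollary}
\begin{proof}
Use the construction of Theorem~\ref{thm:main} with $f(m)=\delta\,2^{-m-1}$,
and give mass $0$ to the strings of $P$-probability $0$.
The masses are additive, so by Kolmogorov's Extension Theorem
they are the cylinder probabilities of a measure $Q$.
MDL selects $P$ when $X_t<1$ and $Q$ when $X_t>1$.
On $\bigcap_n A_n$, both happen infinitely often.
\end{proof}

\section{Conclusion}

Filling the children of a string greedily to a target level
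leaves at most one of them undecided.
Together with conservation of mass,
this observation proves the theorem of Leike and Hutter.
Theorems~\ref{thm:main} and~\ref{thm:atoms} show moreover that
its conclusion holds for all admissible $\delta$ and $f$
exactly when $P$ is atomless.

Our martingale makes its upcrossings in order of decreasing amplitude,
although the event in Theorem~\ref{thm:main} permits any order.
We have not determined the largest probability
that this event can have for a given $f$.

\begin{thebibliography}{Dub62}

\bibitem[Doo53]{Doo53}
Joseph L. Doob.
\emph{Stochastic Processes}.
Wiley, 1953.

\bibitem[DS65]{DS65}
Lester E. Dubins and Leonard J. Savage.
\emph{How to Gamble If You Must: Inequalities for Stochastic Processes}.
McGraw-Hill, 1965.

\bibitem[Dub62]{Dub62}
Lester E. Dubins.
Rises and upcrossings of nonnegative martingales.
\emph{Illinois Journal of Mathematics}, 6(2):226--241, 1962.

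\bibitem[HH97]{HH97}
Te Sun Han and Mamoru Hoshi.
Interval algorithm for random number generation.
\emph{IEEE Transactions on Information Theory}, 43(2):599--611, 1997.

\bibitem[Hut09]{Hut09}
Marcus Hutter.
Discrete MDL predicts in total variation.
In \emph{Advances in Neural Information Processing Systems},
pages 817--825, 2009.

\bibitem[LH14]{LH14}
Jan Leike and Marcus Hutter.
Indefinitely oscillating martingales.
In \emph{Algorithmic Learning Theory}. Springer, 2014.
References are to the extended report, arXiv:1408.3169.

\bibitem[PH04]{PH04}
Jan Poland and Marcus Hutter.
Convergence of discrete MDL for sequential prediction.
In \emph{Conference on Learning Theory}, 2004. arXiv:cs/0404057.

\bibitem[PH05]{PH05}
Jan Poland and Marcus Hutter.
Asymptotics of discrete MDL for online prediction.
\emph{IEEE Transactions on Information Theory}, 51(11):3780--3795, 2005.

\end{thebibliography}

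\end{document}
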